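\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\KK}{\boldsymbol\kappa}
\newcommand{\mat}{\mathfrak m}
\newcommand{\eps}[1]{\boldsymbol\varepsilon(#1)}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\pp}{\mathbf p}
\newcommand{\ff}{\mathbf f}
\newcommand{\ee}{\mathbf e}
\newcommand{\nn}{\mathbf n}
\newcommand{\VV}{\mathbf V}
\newcommand{\HH}{\mathbf H}
\newcommand{\DD}{\mathsf D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\triple}[2]{|\!|\!|#1|\!|\!|_{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Approximate tracking of the motion of an entire piezoelectric solid by the boundary electric flux}
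\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the electric flux on the boundary of a linear, three-dimensional, partly clamped piezoelectric solid can make the whole solid follow a prescribed motion. We prove that it can in suitable polycrystals. Take any crystal whose piezoelectric tensor has rank at least two and a Baire-generic measurable field of orientations. Then unconstrained fluxes on an arbitrarily small patch approximate every continuous motion starting from zero, uniformly in time and in $L^2$ in space. No material that is smooth near some point has this property. We then determine the cost of tracking for normalized motions that have three time derivatives in the energy space, are confined to an interior ball, and carry no linear or angular momentum. For every material with given ellipticity bounds, accuracy $\tau$ requires controls of size $\exp(c\tau^{-3/2})$ in the worst case. For an explicit material depending on $\tau$, controls of size $\exp(C\tau^{-3/2})$ on the whole boundary suffice. The restrictions on support and momentum can be dropped when the elasticity problem is $H^2$-regular.

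\medskip\noindent
{\bf Keywords:} piezoelectricity, hyperbolic-elliptic system, tracking controllability, electric flux, polycrystals, Runge approximation, cost of control.
\end{abstract}

\section{Introduction}

This paper is about how much of the motion of a piezoelectric solid can be dictated from its boundary by electrical means. We work with the model of Antil, Brown and Sayas \cite{ABS}, in which an elastic wave equation is coupled to the electrostatic Gauss law. The control is the electric flux through the boundary, and the displacement is asked to follow a desired motion at all points and all times. It is shown in \cite{ABS} that an optimal control exists and can be computed, but not whether the optimal motion can be close to the desired one. At first sight it cannot. The control is one function of two space variables, the target consists of three functions of three, and elastic waves need time to reach the interior. We will see that the answer depends on the material, and that it is positive for suitable polycrystals of ordinary crystals.

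We provide: a proof that generic polycrystals, of any crystal satisfying a rank condition, track every motion within any tolerance when the control is unconstrained; a proof that no locally smooth material does; a lower bound on the cost of tracking, valid for all materials; and explicit layered materials, depending on the tolerance, which show that the exponent in this bound is sharp.

To be more concrete, let $\Omega\subset\R^3$ be the solid, $\Gamma$ its boundary, and $\uu$ the displacement produced by the flux $z$. The functional of \cite{ABS} is
\[
j(z)=\frac12\int_0^T\|\uu(t)-\uu_d(t)\|_\rho^2\dd t+\frac\alpha2\int_0^T\|\dot z(t)\|_\Gamma^2\dd t .
\]
Suppose that no bounds are imposed on $z$. In the polycrystals of Theorem \ref{thm:univ}, $\min j\to0$ as $\alpha\to0$ for every continuous $\uu_d$ with $\uu_d(0)=0$. For the normalized targets of Section \ref{sec:control} and materials with fixed ellipticity bounds, Corollary \ref{cor:value} gives the two-sided estimate
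\[
\inf_{\text{materials}}\ \sup_{\uu_d}\ \min_z\, j(z)\ \approx\ |\log\alpha|^{-4/3}.
\]
The reason behind both results is that the electric potential is not part of the target. It reaches the interior instantly, and it may be very large where the material barely responds to it.

Earlier work on the control of piezoelectric bodies concerns the final state or the decay of energy. Lasiecka and Miara \cite{LM} prove exact controllability in three dimensions using an elastic and an electric control on the whole boundary. For stabilization we refer to \cite{AN}, and to \cite{MO} for beams. It is well known in engineering that a motion can be imposed if the actuation stress is prescribed freely throughout the volume \cite{Irschik}. Here that stress has to be generated from the boundary.

Tracking results for boundary controlled wave and heat equations deal with a boundary trace of the solution \cite{SZ,DZ,BZ}. Mukherjee and Sini \cite{MS} use resonant inclusions to track finitely many acoustic modes. For finite-dimensional linear systems, Rissel and Tucsnak \cite{RT} show that the full state cannot be tracked outside trivial cases. We know of no earlier linear model in which a scalar boundary control tracks the displacement of a whole three-dimensional body.

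Several of our tools have a history. The passage from unique continuation to Runge approximation is due to Lax \cite{Lax} and Malgrange; see \cite{RS} for its cost and \cite{Onofrei} for its use to prescribe electrostatic fields in disjoint regions. Cutting a body by ever thinner walls is reminiscent of the constructions in weighted polynomial approximation \cite{Mergelyan}. Our layered materials borrow the idea of Bragg selectivity from volume holography \cite{vH}. The lower bound rests on a width estimate that we obtain by the determinant argument of Li and Wang \cite{LW}. For scalar equations that estimate is a theorem of Hauck, Ma and Peterseim \cite{HMP}, and we claim no novelty for it.

The plan is the following. Section \ref{sec:problem} sets up the problem and states the results. Section \ref{sec:static} reduces tracking to a static question and deals with smooth materials. Polycrystals are treated in Section \ref{sec:poly} and the cost of tracking in Section \ref{sec:cost}. Three technical proofs are postponed to Appendix \ref{sec:app}.

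\section{The control problem and the main results}\label{sec:problem}

Throughout, $\Omega\subset\R^3$ is a bounded connected Lipschitz open set with boundary $\Gamma$ and outer normal $\boldsymbol\nu$. The solid is clamped on a nonempty relatively open set $\Gamma_D\subset\Gamma$ and is traction-free elsewhere. (Without a clamp, conservation of momentum rules out most targets.) The density $\rho\in L^\infty(\Omega)$ is fixed and has a positive lower bound. We write $\Sy$ for the symmetric $3\times3$ matrices with the Frobenius product, and $\Sy_0$ for the traceless ones.

A \emph{material} is a triple $\mat=(\CC,\EE,\KK)$ of measurable fields of linear maps
\[
\CC(x):\Sy\to\Sy,\qquad \EE(x):\R^3\to\Sy,\qquad \KK(x):\R^3\to\R^3,
\]
with $\CC$ and $\KK$ symmetric, such that for some $\Lambda\ge1$
\[
\Lambda^{-1}\le\CC\le\Lambda,\qquad \Lambda^{-1}\le\KK\le\Lambda,\qquad |\EE|\le\Lambda\qquad\text{a.e. in }\Omega .
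\]
These are the coefficients allowed in \cite{ABS}. The materials with a given $\Lambda$ form the class $\mathfrak M(\Lambda)$. With $\eps\uu$ the symmetric gradient, the stress and the electric displacement are
\[
\sigma(\uu,\psi):=\CC\eps\uu+\EE\nabla\psi,\qquad \mathbf d(\uu,\psi):=\EE^\top\eps\uu-\KK\nabla\psi .
\]

\subsection{The state equation}

The $L^2$ and $H^1$ norms on a set $O$ are $\|\cdot\|_O$ and $\|\cdot\|_{1,O}$. Let $\HH$ be $L^2(\Omega)^3$ with the product $(\cdot,\cdot)_\rho:=(\rho\,\cdot,\cdot)_\Omega$, and let $\VV$ consist of the fields in $H^1(\Omega)^3$ that vanish on $\Gamma_D$. We use the Gelfand triple $\VV\subset\HH\subset\VV'$. The spaces $H^1_G\subset H^1(\Omega)$ and $L_0^2(\Gamma)\subset L^2(\Gamma)$ consist of the functions with zero mean, and $\gamma$ is the trace operator. For $U=(\uu,\psi)$ and $W=(\ww,\varphi)$ we set
\[
\DD U:=(\eps\uu,\nabla\psi),\qquad
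\mathbb A:=\begin{pmatrix}\CC&\EE\\-\EE^\top&\KK\end{pmatrix},\qquad
a(U,W):=(\mathbb A\DD U,\DD W)_\Omega .
\]
By Korn's inequality, $a$ is coercive on $\VV\times H^1_G$. For Korn's inequalities and standard elliptic regularity we refer to \cite{McLean}.

Given $z\in\mathcal Z:=\{z\in H^1(0,T;L_0^2(\Gamma)):z(0)=0\}$, the state equation is
\begin{subequations}\label{eq:state}
\begin{align}
\langle\ddot\uu(t),\ww\rangle+a(U(t),(\ww,\varphi))&=-\langle z(t),\gamma\varphi\rangle_\Gamma
\qquad\forall(\ww,\varphi)\in\VV\times H^1(\Omega),\\
\uu(0)=\dot\uu(0)&=0 .
\end{align}
\end{subequations}
By \cite[Theorem 3.1]{ABS} it has a unique solution with $\psi\in C([0,T];H^1_G)$ and
\[
\uu\in C([0,T];\VV)\cap C^1([0,T];\HH)\cap C^2([0,T];\VV').
\]
We write $Sz:=\uu$.

\subsection{The control problem}\label{sec:control}

We keep the space-time norms of \cite{ABS},
\[
\triple{\uu}\rho^2:=\int_0^T\|\uu\|_\rho^2\dd t,\qquad
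\triple z{\mathcal X}^2:=\int_0^T\|z\|_\Gamma^2\dd t,\qquad
\triple z{\mathcal Z}:=\triple{\dot z}{\mathcal X}.
\]
For $\alpha>0$ and $0<b\le\infty$, the optimal control problem is to minimize
\[
j(z):=\tfrac12\triple{Sz-\uu_d}\rho^2+\tfrac\alpha2\triple z{\mathcal Z}^2
\qquad\text{over}\qquad
\mathcal Z_{\rm ad}:=\{z\in\mathcal Z:|z|\le b\text{ a.e.}\}.
\]

A \emph{patch} is a nonempty relatively open set $\omega\subset\Gamma$. The elements of $L_0^2(\Gamma)$ and $\mathcal Z$ that vanish outside $\omega$ form the spaces $L_0^2(\omega)$ and $\mathcal Z_\omega$. We call a material \emph{universal} if for every $T>0$, every patch $\omega$, every $\uu_d\in C([0,T];\HH)$ with $\uu_d(0)=0$, and every $\tau>0$, there is $z\in\mathcal Z_\omega$ with
\[
\max_{0\le t\le T}\|Sz(t)-\uu_d(t)\|_\rho<\tau .
\]
In a universal material with $b=\infty$, the optimal states converge to $\uu_d$ in the norm $\triple\cdot\rho$ as $\alpha\to0$.

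To measure cost we need a bounded set of targets. For a closed subspace $\mathbf W\subset\VV$, let
\[
\mathcal T(\mathbf W):=\Big\{\uu_d\in H^3(0,T;\mathbf W):\ \uu_d(0)=\dot\uu_d(0)=\ddot\uu_d(0)=0,\ \int_0^T\|\dddot\uu_d\|_{1,\Omega}^2\dd t\le1\Big\}.
\]
We fix an open ball $B$ with $\overline B\subset\Omega$. Besides $\mathbf W=\VV$ we will use
\[
\VV_B:=\{\vv\in H_0^1(B)^3:\ (\vv,\mathbf r)_\rho=0\text{ for all infinitesimal rigid motions }\mathbf r\}.
\]
Motions in $\mathcal T(\VV_B)$ take place in $B$ and have zero linear and angular momentum.

\subsection{The main results}

A \emph{crystal} is a constant material $(\CC_0,\EE_0,\KK_0)$. Its rotation by $Q\in SO(3)$ is given by
\[
\CC_Qe:=Q\,\CC_0(Q^\top eQ)\,Q^\top,\qquad
\EE_Q\mathbf b:=Q\,(\EE_0Q^\top\mathbf b)\,Q^\top,\qquad
\KK_Q:=Q\KK_0Q^\top .
\]
An \emph{orientation field} is a measurable map $R:\Omega\to SO(3)$. It defines the \emph{polycrystal} $\mat_R(x):=(\CC_{R(x)},\EE_{R(x)},\KK_{R(x)})$.

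\begin{theorem}\label{thm:univ}
Assume that $\EE_0:\R^3\to\Sy$ has rank at least two. Then the orientation fields $R$ for which $\mat_R$ is universal form a dense $G_\delta$ subset of $L^1(\Omega;SO(3))$. Moreover, every orientation field, in particular a constant one, can be made universal by changing it on a set of arbitrarily small measure.
\end{theorem}

The rank condition holds for quartz, for poled ceramics with $e_{15}\ne0$, and for the tensor used in the experiments of \cite{ABS}. It cannot be omitted (see Section \ref{sec:adj}). Roughness of the material cannot be avoided either.

\begin{theorem}\label{thm:smooth}
If $\CC$, $\EE$ and $\KK$ are $C^\infty$ in some nonempty open subset of $\Omega$, then there is $\pp\in C_c^\infty(\Omega)^3$ such that $\uu_d=t^3\pp$ satisfies $\inf_{z\in\mathcal Z}\triple{Sz-\uu_d}\rho>0$. Therefore the material is not universal.
\end{theorem}

The next result gives the cost of tracking when the material can be chosen freely.

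\begin{theorem}\label{thm:cost}
The following hold for all sufficiently small $\tau>0$.
\begin{enumerate}
\item[(a)] For every $\mat\in\mathfrak M(\Lambda)$ there is $\uu_d\in\mathcal T(\VV_B)$ such that, for $z\in\mathcal Z$,
\[
\triple{Sz-\uu_d}\rho\le\tau\qquad\Longrightarrow\qquad\triple z{\mathcal X}\ge\exp(c\,\tau^{-3/2}).
\]
\item[(b)] Let $\CC$ and $\KK$ be constant. There is a field $\EE$ with $|\EE|\le1$, depending on $\tau$, such that for every $\uu_d\in\mathcal T(\VV_B)$ some $z\in\mathcal Z$, linear in $\uu_d$, satisfies
\[
\max_{0\le t\le T}\|Sz(t)-\uu_d(t)\|_\rho\le\tau,\qquad
\triple z{\mathcal Z}+\|z\|_{L^\infty((0,T)\times\Gamma)}\le\exp(C\tau^{-3/2}).
\]
The same holds with $\mathcal T(\VV)$ in place of $\mathcal T(\VV_B)$ if the purely elastic static problem for $\CC$, with loads in $\HH$, has its solutions in $H^2(\Omega)^3$.
\end{enumerate}
The positive constants $c,C$ and the threshold for $\tau$ depend only on $\Omega,\Gamma_D,B,\rho,T$, and on $\Lambda$ in (a) or $\CC,\KK$ in (b).
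\end{theorem}

The regularity assumption in (b) holds, for instance, if $\Gamma$ is $C^{1,1}$ and $\Gamma_D$ is a union of its components. In that case $\VV_B$ can also be replaced by $\VV$ in the following statement.

\begin{corollary}\label{cor:value}
Let $N:=\min\{1/\alpha,b\}$. There are constants $c,C>0$, independent of $\alpha$ and $b$, such that for large $N$
\[
c\,(\log N)^{-4/3}\le\inf_{\mat\in\mathfrak M(\Lambda)}\ \sup_{\uu_d\in\mathcal T(\VV_B)}\ \min_{z\in\mathcal Z_{\rm ad}}j(z)\le C(\log N)^{-4/3}.
\]
\end{corollary}

\section{Reduction to a static problem}\label{sec:static}

In this section we remove the time variable. From now on, $\lesssim$ hides constants that depend only on the fixed geometry, on $\rho$ and $T$, and on the ellipticity bounds of the materials involved.

\subsection{The static operator}

For $\uu\in\VV$ and $z\in L_0^2(\Gamma)$, define $\psi_\uu,\psi^z\in H^1_G$ by
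\[
(\KK\nabla\psi_\uu,\nabla\varphi)_\Omega=(\EE^\top\eps\uu,\nabla\varphi)_\Omega,\qquad
(\KK\nabla\psi^z,\nabla\varphi)_\Omega=-\langle z,\gamma\varphi\rangle_\Gamma
\qquad\forall\varphi\in H^1(\Omega).
\]
Let $A:=A_0+A_1:\VV\to\VV'$, where
\[
\langle A_0\uu,\ww\rangle:=(\CC\eps\uu,\eps\ww)_\Omega,\qquad
\langle A_1\uu,\ww\rangle:=(\EE\nabla\psi_\uu,\eps\ww)_\Omega=(\KK\nabla\psi_\uu,\nabla\psi_\ww)_\Omega .
\]
Both $A_0$ and $A$ are symmetric and coercive. We define $K:L_0^2(\Gamma)\to\VV$ by
\begin{equation}\label{eq:K}
\langle AKz,\ww\rangle=-(\EE\nabla\psi^z,\eps\ww)_\Omega\qquad\forall\ww\in\VV .
\end{equation}
Thus $Kz$ is the displacement in the solution $U_z$ of the static problem $a(U_z,(\ww,\varphi))=-\langle z,\gamma\varphi\rangle_\Gamma$. Substituting $\psi=\psi_\uu+\psi^z$ in \eqref{eq:state} gives
\begin{equation}\label{eq:abstract}
\ddot\uu+A\uu=AKz .
\end{equation}
We fix $\theta\in C_c^\infty(0,T)$ with $\int t^3\theta\dd t=1$ and $\int t\theta\dd t=0$, and write $\bar z:=\int_0^T\theta z\dd t$.

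\begin{lemma}\label{lem:red}
Let $z\in\mathcal Z$.
\begin{enumerate}
\item[(a)] If $\uu_d$ is a multiple of an element of $\mathcal T(\VV)$ and $\ee:=Kz-\uu_d-A^{-1}\ddot\uu_d$, then
\[
\max_{0\le t\le T}\|Sz(t)-\uu_d(t)\|_\rho\le2\int_0^T\|\dot\ee\|_\rho\dd t .
\]
\item[(b)] If $\uu_d=t^3\vv$ with $\vv\in\HH$, then $\|K\bar z-\vv\|_\rho\lesssim\triple{Sz-\uu_d}\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the difference $\ww:=Sz-\uu_d$ solves $\ddot\ww+A\ww=A\ee$ with zero initial data, and $\ee(0)=0$. Expanding in eigenvectors of $A$ and integrating by parts in Duhamel's formula, we get
\[
\ww(t)=\int_0^t\big(I-\cos((t-s)A^{1/2})\big)\dot\ee(s)\dd s,
\]
which gives the bound. In (b) we have $\int t^3\ddot\theta\dd t=0$, so \eqref{eq:abstract} yields
\[
K\bar z-\vv=\int_0^T(\theta+\ddot\theta A^{-1})(Sz-\uu_d)\dd t .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:dense}
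A material is universal if and only if $KL_0^2(\omega)$ is dense in $\HH$ for every patch $\omega$.
\end{proposition}

\begin{proof}
Necessity follows from Lemma \ref{lem:red}(b). For sufficiency we may assume, by density, that $\uu_d$ is as in Lemma \ref{lem:red}(a). The time derivative of $\uu_d+A^{-1}\ddot\uu_d$ can be approximated in $L^1(0,T;\HH)$ by functions $Ky$, where $y$ is a step function with values in $L_0^2(\omega)$. We then take $z(t):=\int_0^ty$.
\end{proof}

\subsection{Adjoint problem and an obstruction}\label{sec:adj}

For $\ff\in\HH$, the adjoint state is $(\pp,\xi):=(A^{-1}\ff,\psi_\pp)$. It is characterized by
\begin{equation}\label{eq:adj}
(\sigma(\pp,\xi),\eps\ww)_\Omega=(\ff,\ww)_\rho,\qquad(\mathbf d(\pp,\xi),\nabla\varphi)_\Omega=0
\qquad\forall(\ww,\varphi)\in\VV\times H^1(\Omega).
\end{equation}
By \eqref{eq:K},
\[
(\ff,Kz)_\rho=-(\EE\nabla\psi^z,\eps\pp)_\Omega=-(\KK\nabla\xi,\nabla\psi^z)_\Omega=\langle z,\gamma\xi\rangle_\Gamma .
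\]
Therefore
\begin{equation}\label{eq:perp}
\ff\perp KL_0^2(\omega)\qquad\Longleftrightarrow\qquad\gamma\xi\text{ is constant on }\omega .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Fix a vector $\mathbf b\ne0$. Where the coefficients are smooth, consider the scalar operators $P_1q:=\nabla\cdot\EE^\top\eps{q\mathbf b}$ and $P_2q:=\nabla\cdot\KK\nabla q$. We look for differential operators $L_1,L_2$ of order at most $7$ such that $L_1P_1^*=L_2P_2^*$, where the star is the formal adjoint. This identity involves no derivatives of the coefficients of $L_1$ and $L_2$. At each point it is a homogeneous linear system with $\binom{12}3=220$ equations and $2\binom{10}3=240$ unknowns. Near a point where its rank is maximal, it has a smooth nonvanishing solution.

Taking adjoints, $P_1L_1^*=P_2L_2^*$. Choose a test function $\chi$ supported near that point such that $(\pp,\xi):=((L_1^*\chi)\mathbf b,L_2^*\chi)\ne0$. Then $\mathbf d(\pp,\xi)$ is divergence-free and compactly supported, so $\xi-\psi_\pp$ is constant. In particular $\pp\ne0$. The load $\ff:=A\pp=-\rho^{-1}\operatorname{div}\sigma(\pp,\xi)$ belongs to $\HH$ and is orthogonal to the range of $K$ by \eqref{eq:perp}. Since $(\ff,\pp)_\rho>0$, the field $\pp$ is at positive distance from that range, and Lemma \ref{lem:red}(b) finishes the proof.
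\end{proof}

\paragraph{Remark.} Let $\CC_0$ be isotropic and $\EE_0\mathbf b=b_3\mathrm I$, which has rank one. In any polycrystal of this crystal, every divergence-free $\pp\in C_c^\infty(\Omega)^3$ has $\psi_\pp=0$ and $A\pp\in\HH$. By \eqref{eq:perp}, none of these polycrystals is universal.

\section{Universal polycrystals}\label{sec:poly}

We now fix a crystal with $\operatorname{rank}\EE_0\ge2$ and prove Theorem \ref{thm:univ}. We will repeatedly use the following \emph{stability property}. Suppose that materials $\mat_k\in\mathfrak M(\Lambda)$ converge in measure to $\mat$ and that the data of the static or adjoint problem converge weakly. Then the solutions converge weakly in $\VV\times H^1_G$ to the solution for $\mat$, and the stresses and electric displacements converge weakly in $L^2$. Indeed, the solutions are bounded and $\mathbb A_k^\top F\to\mathbb A^\top F$ in $L^2$ for every $F\in L^2$. In particular, $K_{\mat_k}z\to K_\mat z$ in $\HH$.

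\subsection{An inert phase and a family of plates}

Our first tool is a mixture of orientations that is not piezoelectric. It comes from the classical fact that the cubic class $432$ has no piezoelectric effect, although it lacks a center of symmetry \cite{Nye}. The proof is in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:inert}
There is a constant material $\mat_*=(\CC_*,0,\KK_*)$, with $\CC_*\mathrm I\in\R\mathrm I$, that has the following property. If $\mat$ equals $\mat_*$ on a measurable set $O$ and a polycrystal $\mat_R$ outside $O$, then there are orientation fields $R_k$, equal to $R$ outside $O$, such that $K_{\mat_{R_k}}z\to K_\mat z$ in $\HH$ for all $z\in L_0^2(\Gamma)$.
\end{lemma}

We will insert thin plates of the crystal in this inert phase. For a unit vector $\nn$, let $\mathrm P_\nn:=\mathrm I-\nn\otimes\nn$. The components of a strain $e$ and a stress $s$ that are continuous across a plate with normal $\nn$ are
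\[
\pi_\nn(e,s):=(\mathrm P_\nn e\,\mathrm P_\nn,\ s\nn).
\]
Those that produce no polarization in a plate with orientation $Q$ form the space
\[
X_{Q,\nn}:=\{\pi_\nn(e,\CC_Qe):\ e\in\Sy,\ \EE_Q^\top e=0\}.
\]
The rank condition gives $\dim X_{Q,\nn}\le4$.

\begin{lemma}\label{lem:alg}
There are six pairs $(Q_j,\nn_j)$ such that, if $e\in\Sy$ and $\pi_{\nn_j}(e,\CC_*e)\in X_{Q_j,\nn_j}$ for all $j$, then $e\in\R\mathrm I$.
\end{lemma}

\begin{proof}
Since $\dim\Sy=6$, it is enough to prove the implication with all pairs $(Q,\nn)$ in the hypothesis. The space
\[
\mathcal P:=\{(e,s)\in\Sy^2:\ \pi_\nn(e,s)\in X_{Q,\nn}\quad\forall Q,\nn\}
\]
is invariant under simultaneous rotation of $e$ and $s$. Subtracting the average over $SO(3)$, we see that it contains the traceless part of each of its elements.

Suppose that $(e,\CC_*e)\in\mathcal P$ and that the traceless part $e_0$ of $e$ is not zero. As $\CC_*$ preserves $\R\mathrm I$ and $\Sy_0$, we have $(e_0,\CC_*e_0)\in\mathcal P\cap\Sy_0^2$, and both entries are nonzero. The representation $\Sy_0$ of $SO(3)$ is absolutely irreducible. By Schur's lemma, a nonzero invariant subspace of $\Sy_0^2$ is either the whole space or of the form $\{(\lambda_1d,\lambda_2d):d\in\Sy_0\}$. Hence $\mathcal P$ contains $\{(d,\lambda d):d\in\Sy_0\}$ for some $\lambda\ne0$. The map $\pi_\nn$ is injective on this five-dimensional space, which contradicts $\dim X_{Q,\nn}\le4$.
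\end{proof}

\subsection{Density of the attainable displacements}

\begin{proposition}\label{prop:modify}
Let $R$ be an orientation field, $\omega$ a patch, and $\vartheta>0$. The closure $\mathcal R$ in $\HH$ of the set
\[
\{K_{\mat_{R'}}z:\ z\in L_0^2(\omega),\ |\{R'\ne R\}|<\vartheta\}
\]
is all of $\HH$.
\end{proposition}

\begin{proof}
Call a material \emph{allowed} if it is obtained from $\mat_R$ by substituting $\mat_*$, or other orientations of the crystal, on a set of measure less than $\vartheta$. By Lemma \ref{lem:inert}, $K_\mat L_0^2(\omega)\subset\mathcal R$ for every allowed $\mat$. Call a closed subspace $\mathcal N\subset\HH$ \emph{good} if $\mathcal N^\perp\subset\mathcal R$. We have to show that $\{0\}$ is good, and we will apply the following principle four times.
\begin{quote}
$(*)$ Let the spaces $\mathcal N_k$ be good. If a closed subspace $\mathcal N$ contains all weak subsequential limits of bounded sequences $\ff_k\in\mathcal N_k$, then $\mathcal N$ is good.
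\end{quote}
To see this, take $\vv\perp\mathcal N$ and let $\ff_k$ be its orthogonal projection on $\mathcal N_k$. Then $\vv-\ff_k\in\mathcal R$ and $\|\ff_k\|_\rho^2=(\ff_k,\vv)_\rho\to0$.

We also need a system of walls. For $k\ge2$, take the closed cubes of the grid of size $1/k$ that are contained in $\Omega$, and shrink each about its center by the factor $1-1/k$. Call the resulting cubes \emph{cells}, and let $O_k$ be the rest of $\Omega$. The set $O_k$ is open and connected, it contains all points of $\Omega$ near $\Gamma$, and $|O_k|\to0$.

\smallskip
\emph{Step 1: thin walls.} We claim that for every allowed $\mat$ the space
\[
\mathcal N(\mat):=\{\ff\in\HH:\ \EE^\top\eps{A_0^{-1}\ff}=0\text{ in }\Omega\}
\]
is good. Let $\mat_k$ equal $\mat_*$ in $O_k$ and $\mat$ elsewhere. It is allowed for large $k$, so $\mathcal N_k:=(K_{\mat_k}L_0^2(\omega))^\perp$ is good. Let $\ff_k\in\mathcal N_k$ converge weakly to $\ff$ along a subsequence, and let $(\pp_k,\xi_k)$ be the adjoint states for $\mat_k$. By \eqref{eq:perp}, we can add a constant to $\xi_k$ so that it vanishes on $\omega$.

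Take a ball $\mathcal B$ centered on $\omega$ with $\mathcal B\cap\Gamma\subset\omega$ and $\mathcal B\cap\Omega\subset O_k$. In $O_k$ we have $\mathbf d_k:=\mathbf d(\pp_k,\xi_k)=-\KK_*\nabla\xi_k$. By \eqref{eq:adj}, the extension of $\xi_k$ by zero is an $H^1$ solution of $\nabla\cdot\KK_*\nabla\xi_k=0$ in the connected set $O_k\cup\mathcal B$. It is analytic there and vanishes in $\mathcal B\setminus\overline\Omega$. Hence $\xi_k=0$ and $\mathbf d_k=0$ in $O_k$.

It follows that $\nabla\xi_k$ has zero mean on every cell. So does $\mathbf d_k$, as we see by testing \eqref{eq:adj} with a function $\varphi$ that is linear on one cell and zero on the others. Both sequences are bounded in $L^2$ and vanish outside the cells, so they converge weakly to zero. By stability, the adjoint state $(\pp,\xi)$ for $\mat$ and $\ff$ satisfies $\nabla\xi=0$ and $\mathbf d(\pp,\xi)=0$. Thus $\pp=A_0^{-1}\ff$ and $\EE^\top\eps\pp=0$, and $(*)$ proves the claim.

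\smallskip
\emph{Step 2: thin plates.} Fix $\ell$ with $|O_\ell|<\vartheta$. Let $\mat^\ell$ equal $\mat_*$ in $O_\ell$ and $\mat_R$ elsewhere, and let $A_0^\ell$ be its elastic operator. For $\ff\in\HH$ and $\pp=(A_0^\ell)^{-1}\ff$, let $F_j\ff$ be the component of $\pi_{\nn_j}(\eps\pp,\CC_*\eps\pp)$ orthogonal to $X_{Q_j,\nn_j}$. By interior regularity, $F_j$ is continuous from $\HH$ to $H^1_{\rm loc}(O_\ell)$.

Consider finitely many disjoint closed balls in $O_\ell$, each with a label $j\in\{1,\dots,6\}$. To a ball with label $j$ attach the concentric disc with half its radius and normal $\nn_j$. We claim that the space
\begin{equation}\label{eq:discs}
\{\ff\in\HH:\ F_j\ff=0\text{ on every disc with label }j,\quad j=1,\dots,6\}
\end{equation}
is good. In each ball, with center $x_0$ and label $j$, replace $\mat_*$ by the crystal with orientation $Q_j$ in the plate $|(x-x_0)\cdot\nn_j|<1/k$. This gives allowed materials $\mat_k\to\mat^\ell$. Let $\ff_k\in\mathcal N(\mat_k)$ converge weakly to $\ff$ along a subsequence, and let $\pp_k$ and $\sigma_k$ be the corresponding purely elastic displacement and stress.

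Inside a ball, the stiffness depends only on $x\cdot\nn_j$. Difference quotients in the directions orthogonal to $\nn_j$ and Caccioppoli's inequality then show, as for any laminate \cite{CKV}, that the tangential derivatives of $\nabla\pp_k$ and $\sigma_k$ are bounded in $L^2$ on the ball of half the radius, uniformly in $k$. The equation $\operatorname{div}\sigma_k=-\rho\ff_k$ bounds the normal derivative of $\sigma_k\nn_j$. Therefore $\pi_{\nn_j}(\eps{\pp_k},\sigma_k)$ is bounded in $H^1$ on the smaller ball. It takes values in $X_{Q_j,\nn_j}$ in the plate, because $\ff_k\in\mathcal N(\mat_k)$, and so does its trace on the disc. This property of the trace passes to the weak $H^1$ limit, which by stability is $\pi_{\nn_j}(\eps\pp,\CC_*\eps\pp)$. The claim follows from Step 1 and $(*)$.

\smallskip
\emph{Step 3: many plates.} We claim that
\[
\mathcal N^\ell:=\{\ff\in\HH:\ (A_0^\ell)^{-1}\ff=0\text{ in }O_\ell\}
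\]
is good. Place six disjoint closed balls, labeled $1,\dots,6$, in the open unit cube. Copy this arrangement to every closed cube of the grid of size $1/k$ contained in $O_\ell$, and let $\mathcal N_k$ be the corresponding space \eqref{eq:discs}. Let $\ff_k\in\mathcal N_k$ converge weakly to $\ff$ along a subsequence. For $O'\Subset O''\Subset O_\ell$ and large $k$, Poincar\'e's inequality in each cube gives
\[
\|F_j\ff_k\|_{O'}\le Ck^{-1}\|\nabla F_j\ff_k\|_{O''}\longrightarrow0 .
\]
Hence $F_j\ff=0$ in $O_\ell$ for all $j$. By Lemma \ref{lem:alg}, $\pp=(A_0^\ell)^{-1}\ff$ satisfies $\eps\pp=\frac13(\nabla\cdot\pp)\mathrm I$ in $O_\ell$. This remains true after extending $\pp$ by zero to a small ball centered on $\Gamma_D$. Taking the divergence, we obtain the elliptic system $3\Delta\pp+\nabla(\nabla\cdot\pp)=0$. Thus $\pp$ is analytic and vanishes in $O_\ell$, and $(*)$ proves the claim.

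\smallskip
\emph{Step 4: small cells.} If $\ff\in\mathcal N^\ell$, then $\pp=(A_0^\ell)^{-1}\ff$ is supported in the cells and vanishes on their boundaries. Hence $\|\pp\|_\rho\lesssim\ell^{-1}\|\pp\|_{1,\Omega}$. Since $\|\pp\|_{1,\Omega}^2\lesssim(\ff,\pp)_\rho$, we get
\[
\|\ff\|_{\VV'}\lesssim\|\pp\|_{1,\Omega}\lesssim\ell^{-1}\|\ff\|_\rho .
\]
Bounded sequences $\ff_\ell\in\mathcal N^\ell$ therefore converge weakly to zero, and $\{0\}$ is good by $(*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
The set of orientation fields is complete for the $L^1$ distance, and also for the stronger distance $|\{R\ne R'\}|$. For $\vv\in\HH$, a patch $\omega$, and $k\in\mathbb N$, consider
\[
\mathcal O(\vv,\omega,k):=\{R:\ \|K_{\mat_R}z-\vv\|_\rho<1/k\text{ for some }z\in L_0^2(\omega)\}.
\]
For both distances, this set is open by stability and dense by Proposition \ref{prop:modify}. Intersect these sets over all $k$, all $\vv$ in a countable dense subset of $\HH$, and all $\omega$ in a countable base of $\Gamma$. By Proposition \ref{prop:dense}, the intersection is exactly the set of universal orientation fields. By Baire's theorem it is dense for both distances.
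\end{proof}

\paragraph{Remark.} By Theorem \ref{thm:smooth}, a universal polycrystal contains no open homogeneous grain. However, piecewise constant orientation fields are dense in $L^1(\Omega;SO(3))$, and each control built in Proposition \ref{prop:dense} uses finitely many spatial profiles. By stability, finitely many grains suffice to track any finite list of motions within a given tolerance.

\section{The cost of tracking}\label{sec:cost}

The exponent in Theorem \ref{thm:cost} can be guessed by counting. Accuracy $\tau$ involves about $\tau^{-3}$ degrees of freedom in the volume. A surface carries that many only at frequencies of order $\tau^{-3/2}$, and such frequencies decay exponentially toward the interior. The main work is to build a material that uses a fixed fraction of all these frequencies.

\subsection{The lower bound}

The following width estimate is proved in Appendix \ref{sec:app}.

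\begin{lemma}\label{lem:width}
There is $c>0$ such that, for every $\mat\in\mathfrak M(\Lambda)$ and every integer $L\ge1$, some subspace $Z_L\subset L_0^2(\Gamma)$ of dimension less than $8L^2$ satisfies
\[
\|\eps{Kz}\|_B\lesssim e^{-cL}\|z\|_\Gamma\qquad\forall z\perp Z_L .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cost}(a)]
In the span of the first $8L^2+6$ eigenfunctions of the vector Dirichlet Laplacian of $B$, choose $\vv\ne0$ that is $\HH$-orthogonal to the rigid motions and to $KZ_L$. Normalize it by $\|\vv\|_{1,\Omega}=(6\sqrt T)^{-1}$, so that $\uu_d:=t^3\vv\in\mathcal T(\VV_B)$. By Weyl's law, $\|\vv\|_\rho\gtrsim L^{-2/3}$.

For $y\in L_0^2(\Gamma)$, only the component of $y$ orthogonal to $Z_L$ contributes to $(Ky,\vv)_\rho$. Korn's inequality in $B$ modulo rigid motions and Lemma \ref{lem:width} give
\[
|(Ky,\vv)_\rho|\lesssim e^{-cL}\|y\|_\Gamma\|\vv\|_\rho,
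\qquad\text{hence}\qquad
\|\vv\|_\rho\lesssim\|Ky-\vv\|_\rho+e^{-cL}\|y\|_\Gamma .
\]
If $\triple{Sz-\uu_d}\rho\le\tau$, we take $y=\bar z$ and use Lemma \ref{lem:red}(b) to obtain
\[
L^{-2/3}\le C_1\big(\tau+e^{-cL}\triple z{\mathcal X}\big).
\]
The choice $L:=\lfloor(2C_1\tau)^{-3/2}\rfloor$ gives $\triple z{\mathcal X}\ge\tau e^{cL}$, and the result follows for small $\tau$.
\end{proof}

\subsection{A layered profile}

We work in the slab $\Pi:=\R^2\times(1,2)$, with coordinates $(y,s)$. Let $\beta\ge25$ be an absolute constant, to be fixed in Proposition \ref{prop:holo}. For a multiple $J\ge\beta$ of $6$, set
\[
\delta:=J^{-4},\qquad n:=\beta J^6,\qquad s_i:=1+i\delta,\qquad I_i:=(s_i,s_{i+1})\quad(0\le i<J^4).
\]
For $l\in\mathbb Z/J^2\mathbb Z$, let $\ee_l\in\R^2$ be the unit vector with polar angle $\theta_l:=2\pi l/J^2$. To the layer $\R^2\times I_i$ we assign the $J$ frequencies
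\[
k_{il}:=ns_i\ee_l,\qquad l\equiv i\pmod J .
\]
They are the vertices of a regular polygon, which grows and turns from one layer to the next. With an orthonormal basis $\mathrm M_0,\dots,\mathrm M_5$ of $\Sy$, we define
\[
m(y,s):=e^{-ns^2/2}\sum_{l\equiv i}e^{\mathrm ik_{il}\cdot y},\qquad
\mathrm M(y,s):=\mathrm M_{i\bmod6}\qquad\text{for }s\in I_i .
\]
The function $m$ is real because $J$ is even. The fields we will apply are superpositions of the harmonic functions
\[
h_\eta(y,s):=\exp\Big(-\mathrm i\eta\cdot y+|\eta|s-\frac{|\eta|^2}{2n}\Big),\qquad
\eta\in\mathcal A:=\{\eta\in\R^2:n/2\le|\eta|\le3n\}.
\]
Note that
\begin{equation}\label{eq:G}
e^{-ns^2/2}|h_\eta|=G(\eta,s):=\exp\Big(-\frac{(|\eta|-ns)^2}{2n}\Big)\le1 .
\end{equation}
The modulus of $\eta$ thus selects a group of layers, and its direction will select one layer in the group. The next inequality, whose proof is in Appendix \ref{sec:app}, says that these fields resolve the whole slab down to the scale $\delta$.

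\begin{proposition}\label{prop:holo}
There are absolute constants $\beta$ and $C$ such that, for all $J$ as above and all $\Phi\in H^1(\Pi;\Sy)$ with bounded support,
\[
\|\Phi\|_\Pi^2\le C\delta^2\|\nabla\Phi\|_\Pi^2+C\delta^{-1}\int_{\mathcal A}\Big|\int_\Pi m\,(\Phi:\mathrm M)\,h_\eta\Big|^2\dd\eta .
\]
\end{proposition}

\subsection{The upper bound}

Let $\CC$ and $\KK$ be constant. We treat the two cases of Theorem \ref{thm:cost}(b) together, with $(\mathbf W,\Omega_0)=(\VV_B,B)$ or $(\mathbf W,\Omega_0)=(\VV,\Omega)$. By interior regularity in the first case, and by hypothesis and the closed graph theorem in the second,
\begin{equation}\label{eq:reg}
\|\eps{A_0^{-1}\ff}\|_{1,\Omega_0}\lesssim\|\ff\|_\rho .
\end{equation}
Choose $x_0$ and $\lambda>0$ so that $x\mapsto(y,s):=x_0+\lambda\KK^{-1/2}x$ maps $\overline\Omega$ into $\Pi$, and regard $m$, $\mathrm M$ and $h_\eta$ as functions of $x$. Then $\nabla\cdot\KK\nabla h_\eta=0$, and $\partial_s=\mathbf t\cdot\nabla$ for a constant vector $\mathbf t$. With $\chi(x):=\min\{1,\operatorname{dist}(x,\R^3\setminus\Omega_0)/\delta\}$, our piezoelectric tensor is
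\begin{equation}\label{eq:design}
\EE\mathbf b:=\chi\,m\,(\mathbf t\cdot\mathbf b)\,\mathrm M .
\end{equation}
It satisfies $|\EE|\lesssim Je^{-n/2}$. We first show that it can imitate any actuation stress.

\begin{lemma}\label{lem:stress}
There is a linear map $\Sigma\mapsto\psi$, from $L^2(\Omega_0;\Sy)$ to the smooth real solutions of $\nabla\cdot\KK\nabla\psi=0$ in $\R^3$, such that
\begin{gather}
|(\Sigma-\EE\nabla\psi,\Phi)_{\Omega_0}|\lesssim\delta\,\|\Sigma\|_{\Omega_0}\|\Phi\|_{1,\Omega_0}\qquad\forall\Phi\in H^1(\Omega_0;\Sy),\label{eq:approx}\\
|\nabla\psi|\lesssim J^8e^{2n}\|\Sigma\|_{\Omega_0},\qquad|\EE\nabla\psi|\lesssim J^9\|\Sigma\|_{\Omega_0}\qquad\text{in }\overline\Omega .\label{eq:size}
\end{gather}
\end{lemma}

\begin{proof}
For $\Phi\in H^1(\Omega_0;\Sy)$, let $\mu_\Phi(\eta):=\int_{\Omega_0}\chi m(\Phi:\mathrm M)h_\eta\dd x$. Consider the inner product
\[
[\Psi,\Phi]:=\delta^2(\Psi,\Phi)_{1,\Omega_0}+\delta^{-1}\operatorname{Re}\int_{\mathcal A}\overline{\mu_\Psi}\,\mu_\Phi\dd\eta .
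\]
Let $\Omega_\delta:=\{x\in\Omega_0:\chi(x)<1\}$. Proposition \ref{prop:holo}, applied to $\chi\Phi$ extended by zero, gives $\|\Phi\|_{\Omega_0}^2\lesssim[\Phi,\Phi]+\|\Phi\|_{\Omega_\delta}^2$. In a Lipschitz domain we have the boundary layer estimate $\|\Phi\|_{\Omega_\delta}^2\lesssim\delta\|\Phi\|_{\Omega_0}\|\Phi\|_{1,\Omega_0}$. By Young's inequality,
\[
\|\Phi\|_{\Omega_0}^2\lesssim[\Phi,\Phi].
\]
Let $\Psi\in H^1(\Omega_0;\Sy)$ solve $[\Psi,\Phi]=(\Sigma,\Phi)_{\Omega_0}$ for all $\Phi$. Then $[\Psi,\Psi]\lesssim\|\Sigma\|_{\Omega_0}^2$. We define
\[
\psi:=\delta^{-1}\operatorname{Re}\int_{\mathcal A}\overline{\mu_\Psi(\eta)}\,|\eta|^{-1}h_\eta\dd\eta .
\]
Since $\partial_sh_\eta=|\eta|h_\eta$, we have $(\Sigma-\EE\nabla\psi,\Phi)_{\Omega_0}=\delta^2(\Psi,\Phi)_{1,\Omega_0}$, which proves \eqref{eq:approx}. Finally,
\[
\delta^{-1}\int_{\mathcal A}|\mu_\Psi|\dd\eta\lesssim n\delta^{-1/2}\|\Sigma\|_{\Omega_0}\lesssim J^8\|\Sigma\|_{\Omega_0}.
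\]
By \eqref{eq:G}, $|\nabla\psi|\lesssim J^8e^{ns^2/2}\|\Sigma\|_{\Omega_0}$, and \eqref{eq:size} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}(b)]
Let $\uu_d\in\mathcal T(\mathbf W)$. By Korn's inequality, in $\VV$ or modulo rigid motions in $B$,
\[
|\langle\ddot\uu_d+A_0\uu_d,\ww\rangle|\lesssim\big(\|\ddot\uu_d\|_{1,\Omega}+\|\uu_d\|_{1,\Omega}\big)\|\eps\ww\|_{\Omega_0}\qquad\forall\ww\in\VV .
\]
The Riesz theorem provides $\Sigma(t)\in L^2(\Omega_0;\Sy)$, depending linearly and boundedly on $(\uu_d(t),\ddot\uu_d(t))\in\mathbf W^2$, such that
\[
(\Sigma(t),\eps\ww)_{\Omega_0}=-\langle\ddot\uu_d(t)+A_0\uu_d(t),\ww\rangle\qquad\forall\ww\in\VV .
\]
In particular $\Sigma(0)=0$ and $\int_0^T\|\dot\Sigma\|_{\Omega_0}^2\dd t\lesssim1$. Let $\psi(t)$ be associated to $\Sigma(t)$ by Lemma \ref{lem:stress}, and take the control $z:=-\KK\nabla\psi\cdot\boldsymbol\nu$. Then $z\in\mathcal Z$, $\nabla\psi^z=\nabla\psi$, and by \eqref{eq:size}
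\begin{equation}\label{eq:zsize}
\triple z{\mathcal Z}+\|z\|_{L^\infty((0,T)\times\Gamma)}\lesssim J^8e^{2n}.
\end{equation}

By \eqref{eq:K}, the residual $\mathbf r:=AKz-A_0\uu_d-\ddot\uu_d$ satisfies $\langle\mathbf r,\ww\rangle=(\Sigma-\EE\nabla\psi,\eps\ww)_{\Omega_0}$. We differentiate in time. Testing with $\ww=A_0^{-1}\ff$ and using \eqref{eq:reg} and \eqref{eq:approx} gives the first of the bounds
\[
\|A_0^{-1}\dot{\mathbf r}\|_\rho\lesssim\delta\|\dot\Sigma\|_{\Omega_0},\qquad
\|\dot{\mathbf r}\|_{\VV'}\lesssim J^9\|\dot\Sigma\|_{\Omega_0},
\]
and \eqref{eq:size} gives the second. The function $\ee$ of Lemma \ref{lem:red}(a) satisfies $A\ee=\mathbf r-A_1\uu_d$, that is,
\[
\ee=A_0^{-1}\mathbf r-A^{-1}A_1(A_0^{-1}\mathbf r+\uu_d).
\]
Since $\|A_1\|_{\VV\to\VV'}\lesssim\|\EE\|_{L^\infty}^2\lesssim J^2e^{-n}$, we conclude that
\[
\max_{0\le t\le T}\|Sz(t)-\uu_d(t)\|_\rho\lesssim\delta+J^{11}e^{-n}\lesssim J^{-4}.
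\]
We can make the left-hand side at most $\tau$ with $J\approx\tau^{-1/4}$. Then $n\lesssim\tau^{-3/2}$ and \eqref{eq:zsize} is the required bound. Also, $|\EE|\le1$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:value}]
Let $c,C$ be the constants of Theorem \ref{thm:cost}, with $\CC$ and $\KK$ equal to the identity in part (b). For the upper bound, define $\tau$ by $\exp(C\tau^{-3/2})=N^{1/4}$. The control of part (b) is admissible and $2j(z)\le T\tau^2+N^{-1/2}$.

For the lower bound, define $\tau$ by $\exp(c\tau^{-3/2})=N^2$ and take the target of part (a). If $z\in\mathcal Z_{\rm ad}$ had $2j(z)\le\tau^2$, then $N^2\le\triple z{\mathcal X}\lesssim\min\{b,\alpha^{-1/2}\}\le N$. This is false for large $N$.
\end{proof}

\section{Conclusion}

We have shown that, in the linear model, an unconstrained boundary flux can approximately impose the motion of an entire partly clamped piezoelectric solid. This happens in generic polycrystals of any crystal with piezoelectric rank at least two, and in no material that is smooth somewhere. For the target classes of Theorem \ref{thm:cost}, the logarithm of the best worst-case cost over all materials is of order $\tau^{-3/2}$. Under fixed bounds on the control, accurate tracking of all these motions is therefore possible only at very small amplitudes.

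Our two constructions are of different kinds. The universal polycrystals serve all tolerances and all patches, but we have no estimate of their cost. The tensors \eqref{eq:design} attain the optimal exponent, but they depend on the tolerance, are driven from the whole boundary, and are not claimed to be polycrystals. We do not know whether a single material can attain that exponent for all small tolerances.

\begin{thebibliography}{99}\small
\bibitem{Allaire} G. Allaire, Homogenization and two-scale convergence, \emph{SIAM J. Math. Anal.} 23 (1992), 1482--1518.
\bibitem{AN} K. Ammari and S. Nicaise, Stabilization of a piezoelectric system, arXiv:1005.2545.
\bibitem{ABS} H. Antil, T. S. Brown and F.-J. Sayas, A problem in control of elastodynamics with piezoelectric effects, arXiv:1802.06099.
\bibitem{BZ} J. A. B\'arcena-Petisco and E. Zuazua, Tracking controllability for the heat equation, arXiv:2310.00314.
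\bibitem{CKV} M. Chipot, D. Kinderlehrer and G. Vergara Caffarelli, Smoothness of linear laminates, \emph{Arch. Rational Mech. Anal.} 96 (1986), 81--96.
\bibitem{DZ} B. Dehman and E. Zuazua, Boundary sidewise observability of the wave equation, arXiv:2310.19456.
\bibitem{HMP} M. Hauck, C. Ma and D. Peterseim, Local approximation of $A$-harmonic functions and the super-localization conjecture, arXiv:2610.25230.
\bibitem{vH} P. J. van Heerden, Theory of optical information storage in solids, \emph{Appl. Opt.} 2 (1963), 393--400.
\bibitem{Irschik} H. Irschik, A review on static and dynamic shape control of structures by piezoelectric actuation, \emph{Eng. Struct.} 24 (2002), 5--11.
\bibitem{LM} I. Lasiecka and B. Miara, Exact controllability of a 3D piezoelectric body, \emph{C. R. Math. Acad. Sci. Paris} 347 (2009), 167--172.
\bibitem{Lax} P. D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, \emph{Comm. Pure Appl. Math.} 9 (1956), 747--766.
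\bibitem{LW} P. Li and J. Wang, Counting dimensions of $L$-harmonic functions, \emph{Ann. of Math.} 152 (2000), 645--658.
\bibitem{McLean} W. McLean, \emph{Strongly Elliptic Systems and Boundary Integral Equations}, Cambridge University Press, 2000.
\bibitem{Mergelyan} S. N. Mergelyan, On the completeness of systems of analytic functions, \emph{Uspekhi Mat. Nauk} 8 (1953), no. 4, 3--63.
\bibitem{MO} K. A. Morris and A. \"O. \"Ozer, Modeling and stabilizability of voltage-actuated piezoelectric beams with magnetic effects, arXiv:1312.0260.
\bibitem{MS} A. Mukherjee and M. Sini, Resonant microstructures as Dirac-type sources for acoustic wave control, arXiv:2605.25978.
\bibitem{Nye} J. F. Nye, \emph{Physical Properties of Crystals}, Oxford University Press, 1957.
\bibitem{Onofrei} D. Onofrei, On the active manipulation of quasistatic fields and its applications, arXiv:1109.4182.
\bibitem{RT} M. Rissel and M. Tucsnak, Approximate tracking controllability of systems with quadratic nonlinearities, arXiv:2511.12634.
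\bibitem{RS} A. R\"uland and M. Salo, Quantitative Runge approximation and inverse problems, \emph{Int. Math. Res. Not.} (2019), 6216--6234.
\bibitem{SZ} Y. Sara\c c and E. Zuazua, Sidewise profile control of 1-D waves, \emph{J. Optim. Theory Appl.} 193 (2022), 931--949.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem:inert} and \ref{lem:width} and Proposition \ref{prop:holo}}\label{sec:app}

\subsection{The inert phase (Lemma \ref{lem:inert})}

Let $\mathcal G\subset SO(3)$ be the group of the $24$ rotations of the cube $Y=(-\frac12,\frac12)^3$, and let $Y_0$ be a fundamental domain for its action on $Y$. Set $R_\#:=Q$ on $QY_0$ for $Q\in\mathcal G$, and extend periodically. Then $R_\#(Qy)=QR_\#(y)$ almost everywhere for $Q\in\mathcal G$. Let $\mathbb A_\#$ be the corresponding coefficient matrix. For $F\in\Sy\times\R^3$, let $\chi_F\in H^1_{\rm per}(Y)^4/\R^4$ solve the cell problem
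\[
(\mathbb A_\#(F+\DD\chi_F),\DD W)_Y=0\qquad\forall W\in H^1_{\rm per}(Y)^4,
\]
and define $\mathbb A_*F:=\int_Y\mathbb A_\#(F+\DD\chi_F)$.

Testing with $\chi_F$ shows that $\mathbb A_*$ is coercive. Testing with the correctors of $\mathbb A_\#^\top$ shows that the map $\mathbb A_\#\mapsto\mathbb A_*$ commutes with transposition. It also commutes with conjugation by $\mathbb J:=\operatorname{diag}(I,-I)$, which only changes the sign of the potential. Hence $\mathbb A_*^\top=\mathbb J\mathbb A_*\mathbb J$, which says that $\mathbb A_*$ is the matrix of a material $(\CC_*,\EE_*,\KK_*)$.

By uniqueness for the cell problem, this material is invariant under $\mathcal G$. In particular $\CC_*\mathrm I$ commutes with $\mathcal G$ and is a multiple of $\mathrm I$. The half-turns about the axes force $(\EE_*)_{ijk}=0$ unless $i,j,k$ are distinct. In the remaining case, the quarter-turn about the $k$-th axis gives $(\EE_*)_{ijk}=-(\EE_*)_{jik}$. As $\EE_*$ is symmetric in $i,j$, it vanishes.

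Now let $R_k(x):=R_\#(kx)$ in $O$ and $R_k:=R$ elsewhere. The static solutions $U_k$ with datum $z$ are bounded in $H^1$. By \cite[Proposition 1.14]{Allaire}, a subsequence converges weakly to some $U$, while $\DD U_k$ two-scale converges to $\DD U+\DD_yU_1$ with $U_1\in L^2(\Omega;H^1_{\rm per}(Y)^4)$. The coefficient
\[
\mathbb A(x,y)=1_O(x)\mathbb A_\#(y)+1_{\Omega\setminus O}(x)\mathbb A_R(x)
\]
is a sum of products of bounded functions of $x$ and of $y$, so we can pass to the limit with test functions $W(x)+k^{-1}W_1(x,kx)$. We obtain
\[
\int_\Omega\int_Y\mathbb A(x,y)(\DD U+\DD_yU_1)\cdot(\DD W+\DD_yW_1)\dd y\dd x=-\langle z,\gamma\varphi\rangle_\Gamma,\qquad W=(\ww,\varphi).
\]
Taking $W=0$ shows that $U_1(x,\cdot)$ is the corrector of $\DD U(x)$ for $x\in O$, and that $\DD_yU_1=0$ elsewhere. Taking $W_1=0$ then shows that $U$ is the static solution for $\mat$. By uniqueness the whole sequence converges, and by Rellich's theorem the displacements converge in $\HH$.\qed

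\subsection{The width estimate (Lemma \ref{lem:width})}

We adapt the argument of \cite{LW}. Let $B_r$, for $r_1\le r\le r_2$, be concentric balls with $B_{r_1}=B$, $r_2>r_1$ and $\overline B_{r_2}\subset\Omega$. Take any subspace $Y\subset L_0^2(\Gamma)$ of dimension $8L^2$, and consider on $Y$ the quadratic forms $g_r(z):=\|\DD U_z\|_{B_r}^2$. We claim that
\begin{equation}\label{eq:claim}
g_{r_1}(z)\le e^{-2cL}g_{r_2}(z)\qquad\text{for some }z\in Y\setminus\{0\}.
\end{equation}
We may assume that $g_{r_1}$ is positive definite.

The function $r\mapsto g_r$ is absolutely continuous, with $g_r'(z)=\|\DD U_z\|_{\partial B_r}^2$. Let $U_z^r$ be $U_z$ minus its $L^2(B_r)$ projection on the kernel of $\DD$. We test the static equation with $U_z^r$ times a radial cutoff that tends to the indicator function of $B_r$. Since $Y$ and $\ker\DD$ have finite dimension, we get, for almost every $r$ and all $z\in Y$,
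\[
g_r(z)\lesssim g_r'(z)^{1/2}\|U_z^r\|_{\partial B_r}.
\]
Korn's inequality and the trace theorem give $\|U_z^r\|_{H^{1/2}(\partial B_r)}\lesssim g_r(z)^{1/2}$. On a subspace of $Y$ of dimension at least $4L^2$, the four components of $U_z^r|_{\partial B_r}$ are orthogonal to the spherical harmonics of degree less than $L$. On that subspace $\|U_z^r\|_{\partial B_r}\lesssim L^{-1/2}g_r(z)^{1/2}$, and therefore $g_r'\gtrsim Lg_r$. As $g_r'\ge0$ on all of $Y$,
\[
\frac{\mathrm d}{\mathrm dr}\log\det g_r=\operatorname{tr}(g_r^{-1}g_r')\gtrsim L^3 .
\]
Thus the product of the $8L^2$ eigenvalues of $g_{r_1}$ relative to $g_{r_2}$ is at most $e^{-16cL^3}$ for some $c>0$, which proves \eqref{eq:claim}.

We also have $g_{r_2}(z)\le C^2\|z\|_\Gamma^2$. Let $\mathcal Kz:=\DD U_z|_B$, and let $Z_L$ be the spectral subspace of $\mathcal K^*\mathcal K$ for the interval $(C^2e^{-2cL},\infty)$. By \eqref{eq:claim} its dimension is less than $8L^2$. On its orthogonal complement, $\|\mathcal Kz\|_B\le Ce^{-cL}\|z\|_\Gamma$.\qed

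\subsection{The layered profile (Proposition \ref{prop:holo})}

All hidden constants in this proof are absolute. In particular, they do not depend on $\beta\ge25$ or $J\ge\beta$. Let $\phi:=\Phi:\mathrm M$. Within each layer, $\phi$ is in $H^1$ and $|\nabla\phi|\le|\nabla\Phi|$. Every matrix $\mathrm M_j$ occurs in each block of six consecutive layers, so Poincar\'e's inequality in $s$ gives
\begin{equation}\label{eq:six}
\|\Phi\|_\Pi^2\lesssim\|\phi\|_\Pi^2+\delta^2\|\nabla\Phi\|_\Pi^2 .
\end{equation}
It remains to estimate $\phi$. Set
\[
\hat\phi(\zeta,s):=\int_{\R^2}\phi(y,s)e^{-\mathrm i\zeta\cdot y}\dd y,\qquad
F_i(\zeta):=\int_{I_i}|\hat\phi(\zeta,s)|^2\dd s .
\]
From now on, pairs $(i,l)$ always satisfy $0\le i<J^4$ and $l\equiv i\pmod J$. The inner integral in the statement is
\begin{equation}\label{eq:mu}
\mu(\eta):=\int_\Pi m\phi h_\eta=\sum_{(i,l)}\mu_{il}(\eta),\qquad
\mu_{il}(\eta):=\int_{I_i}G(\eta,s)\,\hat\phi(\eta-k_{il},s)\dd s .
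\end{equation}

\emph{Step 1: the frequencies used to read each layer.} Let $\mathcal S_l$ be the open sector formed by the $\zeta\in\R^2$ with $0<|\zeta|<J^4$ whose polar angle differs from $\theta_l+\pi/2$ by less than $\pi/J$. For fixed $i$, the sectors with $l\equiv i$ partition the disc $|\zeta|<\delta^{-1}$ up to a null set. For $\zeta\in\mathcal S_l$ we have $|\zeta\cdot\ee_l|\le\pi J^3$. If $|l-l'|$ denotes the cyclic distance, then
\begin{equation}\label{eq:sep}
|k_{il}-k_{i'l'}|\ge n|\ee_l-\ee_{l'}|\ge4\beta J^4|l-l'|,\qquad
k_{i+jJ,l}-k_{il}=j\beta J^3\ee_l .
\end{equation}
Hence the sets $k_{il}+\mathcal S_l$ are pairwise disjoint. Their union $\mathcal A_0$ is contained in $\mathcal A$.

For $\eta\in k_{il}+\mathcal S_l$ we have $0\le|\eta|-\eta\cdot\ee_l\le J^8/n=J^2/\beta$. Since also $n\delta=\beta J^2\le J^3$,
\begin{equation}\label{eq:near}
\big||\eta|-ns\big|\le5J^3\qquad\forall s\in I_i .
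\end{equation}
For such $\eta$ we split \eqref{eq:mu} as $\mu=\mu_{il}+E_1+E_2$. Here $E_1$ collects the other terms with the same $l$, and $E_2$ the terms with $l'\ne l$. This defines $E_1$ and $E_2$ on $\mathcal A_0$.

By \eqref{eq:near}, $\frac12\le G(\eta,\cdot)\le1$ on $I_i$. Thus $\mu_{il}(k_{il}+\zeta)$ is a weighted average of $\hat\phi(\zeta,\cdot)$ over $I_i$, multiplied by a number between $\delta/2$ and $\delta$. Therefore
\[
F_i(\zeta)\lesssim\delta^{-1}|\mu_{il}(k_{il}+\zeta)|^2+\delta^2\int_{I_i}|\partial_s\hat\phi(\zeta,s)|^2\dd s\qquad\text{for }\zeta\in\mathcal S_l .
\]
For $|\zeta|\ge\delta^{-1}$ we use $F_i\le\delta^2|\zeta|^2F_i$ instead. Integrating in $\zeta$, summing in $i$, and using Plancherel's theorem, we get
\begin{equation}\label{eq:main}
\|\phi\|_\Pi^2\lesssim\delta^2\|\nabla\Phi\|_\Pi^2+\delta^{-1}\big(\|\mu\|_{\mathcal A}^2+\|E_1\|_{\mathcal A_0}^2+\|E_2\|_{\mathcal A_0}^2\big).
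\end{equation}

\emph{Step 2: terms with the same direction.} Let $\eta=k_{il}+\zeta$ with $\zeta\in\mathcal S_l$, and let $j\ne0$. By \eqref{eq:near}, we have $||\eta|-ns|\ge|j|\beta J^3/2$ for $s\in I_{i+jJ}$. Hence $G\le e^{-\beta j^2/8}$ there, and
\[
|\mu_{i+jJ,l}(\eta)|^2\le\delta\,e^{-\beta j^2/4}F_{i+jJ}(\zeta-j\beta J^3\ee_l).
\]
We claim that, for fixed $i$ and $\varsigma\in\R$, the sets $\mathcal S_l-\varsigma\ee_l$ with $l\equiv i$ are pairwise disjoint. Indeed, let $\zeta'$ belong to the set with index $l$, and put $f(\theta):=\zeta'\cdot(\cos\theta,\sin\theta)$. The definition of $\mathcal S_l$ gives
\[
f(\theta_l-\pi/J)<-\varsigma\cos(\pi/J)<f(\theta_l+\pi/J).
\]
A sinusoid crosses a given level upward at most once per period, and the arcs $(\theta_l-\pi/J,\theta_l+\pi/J)$ with $l\equiv i$ are disjoint. This proves the claim. We now integrate over $\mathcal A_0$ for each $j$ and use the triangle inequality in $j$ to obtain
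\begin{equation}\label{eq:E1}
\delta^{-1}\|E_1\|_{\mathcal A_0}^2\lesssim\Big(\sum_{j\ne0}e^{-\beta j^2/8}\Big)^2\|\phi\|_\Pi^2 .
\end{equation}

\emph{Step 3: terms with other directions.} Let
\[
g_i(\eta):=\exp\Big(-\frac{(|\eta|-ns_i)^2}{4n}\Big),\qquad
q(\zeta):=\begin{cases}|\zeta|^2,&|\zeta|\le n,\\ |\zeta|^2/J,&|\zeta|>n.\end{cases}
\]
Since $n\delta\le J^3$, we have $G(\eta,s)\le2g_i(\eta)$ for $s\in I_i$. Thus, for all $\eta$ and all pairs,
\[
|\mu_{il}(\eta)|\le2\delta^{1/2}g_i(\eta)F_i(\eta-k_{il})^{1/2}.
\]
For fixed $l'$, the radii $ns_{i'}$ with $i'\equiv l'$ are spaced by $\beta J^3\ge\sqrt n$, so $\sum_{i'\equiv l'}g_{i'}(\eta)\lesssim1$. If $\eta\in k_{il}+\mathcal S_l$ and $l'\ne l$, then $|\eta-k_{i'l'}|\ge\beta J^4|l-l'|$ by \eqref{eq:sep}. Consequently,
\[
\sum_{(i',l'),\ l'\ne l}\frac{g_{i'}(\eta)}{q(\eta-k_{i'l'})}
\lesssim\sum_{l'\ne l}\Big(\frac{\delta^2}{|l-l'|^2}+\frac J{n^2}\Big)\lesssim\delta^2 .
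\]
The Cauchy--Schwarz inequality then gives
\[
|E_2(\eta)|^2\lesssim\delta^3\sum_{|\eta-k_{i'l'}|\ge\beta J^4}g_{i'}(\eta)\,(qF_{i'})(\eta-k_{i'l'}).
\]
We integrate in $\eta$ and change variables in each term:
\begin{equation}\label{eq:E2a}
\delta^{-1}\|E_2\|_{\mathcal A_0}^2\lesssim\delta^2\sum_i\int_{|\zeta|\ge\beta J^4}b_i(\zeta)\,q(\zeta)F_i(\zeta)\dd\zeta,
\qquad b_i(\zeta):=\sum_{l\equiv i}g_i(k_{il}+\zeta).
\end{equation}

Trivially $b_i\le J$. We claim that $b_i(\zeta)\lesssim1$ when $\beta J^4\le|\zeta|\le n$. In words, a translation by $\zeta$ leaves only boundedly many vertices of the polygon near their circle. Let $r:=ns_i\ge n$, let $\theta\in[0,\pi]$ be the angle between $\ee_l$ and $\zeta$, and set $\theta_*:=\arccos(-|\zeta|/(2r))\in[\pi/2,2\pi/3]$. Then
\[
\big||k_{il}+\zeta|-r\big|=\frac{2r|\zeta|\,|\cos\theta-\cos\theta_*|}{|k_{il}+\zeta|+r}
\ge\frac23|\zeta|\,|\cos\theta-\cos\theta_*|\gtrsim|\zeta|\,|\theta-\theta_*| .
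\]
Since $|\zeta|^2/n\ge J^2$, we get $g_i(k_{il}+\zeta)\le\exp(-cJ^2|\theta-\theta_*|^2)$ with an absolute constant $c>0$. The directions $\ee_l$ with $l\equiv i$ are spaced by the angle $2\pi/J$, and the claim follows by summation.

We have shown that $b_iq\lesssim|\zeta|^2$ on the whole domain of integration in \eqref{eq:E2a}. Therefore
\begin{equation}\label{eq:E2}
\delta^{-1}\|E_2\|_{\mathcal A_0}^2\lesssim\delta^2\|\nabla\Phi\|_\Pi^2 .
\end{equation}
Finally, we insert \eqref{eq:E1} and \eqref{eq:E2} in \eqref{eq:main}, and fix $\beta$ so large that the contribution of $E_1$ is absorbed by the left-hand side. Together with \eqref{eq:six}, this proves the proposition.\qed

\end{document}
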